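\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\h}{h_{\mathrm B}}
\newcommand{\avg}{\mathbb E}
\newcommand{\dist}{d_{\mathrm H}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\sx}{\mathsf x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{On the Capacity of Finite-State Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online adversary that can count its errors prevents reliable communication once it may corrupt more than a quarter of the transmitted bits. We ask how much memory this Plotkin barrier requires. Our adversary knows the code and the time, reads a uniformly chosen codeword of length $n$ once, and has $w$ states.

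Suppose it may change at most a fraction $p<\frac12$ of every input. We show that unique decoding then achieves the Shannon capacity $1-\h(p)$ for every constant $w$, and even for $w$ up to a small multiple of $\log^*n$. For $p>\frac14$ this fails when $w/\log n\to\infty$.

Suppose instead that it need only respect its budget with probability tending to one. This is Mazumdar's strongly-limited model, in which the tolerated decoding error is fixed before $n$ grows. For $\frac14<p<\frac12$ and every constant $w\ge3$, the capacity is exactly
$\h\big(\frac12(1-(1-2p)\sqrt{4p-1})\big)-\h(p)>0$,
while it is zero whenever $w\to\infty$.

Our codes are random and are not claimed to be efficient. The main tool is a proof that a finite-state machine with a global error budget also obeys a local one at most scales.
\end{abstract}

\section{Introduction}
Random errors and adversarial errors differ most sharply when the fraction $p$ of corrupted bits lies between $\frac14$ and $\frac12$. The binary symmetric channel BSC($p$) then has positive capacity $1-\h(p)$, where $\h$ is the binary entropy function. The Plotkin bound, in contrast, leaves no positive rate against an adversary that sees the codeword. Causality does not remove this barrier \cite{LJD,CJL}.

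A severe limit on memory does not remove it either. Guruswami and Smith \cite[Thm.~3.3 of the arXiv version]{GS} showed that an online channel with $\lceil\log n\rceil$ bits of memory forces zero capacity for $p>\frac14$. The channel pushes the transmitted word towards a random codeword and uses its memory to count the errors. For $p<\frac14$, Shaltiel and Silbak \cite{SS21} achieve rate $1-\h(p)$ against channels with $n^{\Omega(1)}$ bits of memory. Above $\frac14$, work on such channels has turned to list decoding \cite{GS,KSS}.

Mazumdar \cite{M} asked how weak an adversary can be while still imposing the Plotkin barrier. He removed the counter, required the budget to hold with high probability, and proved an upper bound on the capacity that is positive but below $1-\h(p)$ for $\frac14<p<\frac12$. We answer his question in terms of memory. In his model no constant amount of memory imposes the barrier, and any amount that tends to infinity does.

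\subsection{A finite-state adversary}
We write bits as $\pm1$, take logarithms to base $2$, and denote Hamming distance by $\dist$. A code is a set $\cC\subseteq\{\pm1\}^n$ together with a decoder. Its rate is $\frac1n\log|\cC|$. The transmitted codeword $x$ is uniform on $\cC$, and error probabilities are averaged over it.

A \emph{$w$-state machine} $A$ starts in a fixed state and is given by arbitrary maps
\[
A_t:[w]\times\{\pm1\}\to[w]\times\{\pm1\},\qquad t=1,\dots,n.
\]
The map $A_t$ takes the current state and $x_t$ to the next state and the output $y_t$. We write $y=A(x)$. A \emph{$w$-state adversary} is a probability distribution on such machines. It may depend on the code and the decoder, but the machine is drawn independently of $x$. Thus the clock, the coins and all offline computation are free, and only memory of the transmitted word is charged. The case $w=1$ is the adversary of \cite{M}.

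\begin{definition}
An adversary is \emph{strictly-$p$-limited} if every machine it uses satisfies $\dist(x,A(x))\le pn$ for all $x\in\{\pm1\}^n$. A sequence of adversaries is \emph{strongly-$p$-limited} for a family of codes if, for every $\eta>0$,
\[
\Pr\big(\dist(x,A(x))\le(p+\eta)n\big)=1-o(1),
\]
where the probability is over the codeword and the machine.
\end{definition}

The first is the usual constraint for space-bounded channels \cite{KSS,SS21}. The second is that of \cite{M}.

A rate $R$ is \emph{achievable} if for every $\epsilon>0$ there is a family of codes, with lengths tending to infinity and rates at least $R-\epsilon$, whose error probability is at most $\epsilon+o(1)$ against every permitted sequence of adversaries. This is the order of limits in \cite{M}. The supremum of achievable rates is denoted $C_{\rm strict}(p,w)$ for strictly-limited and $C_s(p,w)$ for strongly-limited adversaries. Here $w$ may depend on $n$. Both capacities are at most $1-\h(p)$: the adversary can draw in advance the error pattern of a BSC($p'$) with $p'<p$, and discard it if its weight exceeds $pn$.

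Our bounds are expressed through
\begin{equation}\label{eq:g}
g(\rho)=\h\Big(\frac{1-\rho}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{\rho^{2k}}{2k(2k-1)},
\qquad
\Gamma(\beta,p)=g\big(\beta(1-2p)\big)-\h(p).
\end{equation}
For $p<\frac12$, the function $\Gamma(\beta,p)$ decreases strictly from $1-\h(p)$ to $0$ as $\beta$ goes from $0$ to $1$. In this notation the bound of \cite{M} is $C_s(p,1)\le\Gamma(4p-1,p)$ for $p>\frac14$.

\subsection{Contributions and limitations}
For $\frac14<p<\frac12$ we prove the following, where $\log^*$ is the iterated logarithm.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Adversary & States & Capacity & \\ \hline
strictly limited & $w\le\frac{1-2p}{48}\log^*n$ & $1-\h(p)$ & Thm.~\ref{thm:strict}\\
strictly limited & $w/\log n\to\infty$ & at most $\Gamma(4p-1,p)$ & Thm.~\ref{thm:grow}\\
strongly limited & constant $w\ge3$ & $\Gamma(\sqrt{4p-1},p)$ & Thm.~\ref{thm:strong}\\
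strongly limited & $w\to\infty$ & $0$ & Thm.~\ref{thm:grow}\\ \hline
\end{tabular}
\end{center}
The first and third lines are the main results. The first says that list decoding is unnecessary against strictly-limited finite-state channels at every noise level below $\frac12$. The third says that, in terms of capacity, three states give a strongly-limited adversary all the power of any finite memory.

The results are information-theoretic, and the block lengths they need grow like a tower in $w$. The codes of Thm.~\ref{thm:strict} have vanishing error. Those of Thm.~\ref{thm:strong} depend on the tolerated error $\epsilon$, and the proof uses this. For $w=1,2$ the rate in the third line is achievable, but we do not claim that it is optimal.

Sec.~\ref{sec:grow} treats growing memory by adapting the attacks of \cite{GS,M}. Sec.~\ref{sec:tools} develops the two tools behind our codes. Secs.~\ref{sec:strict} and \ref{sec:strong} prove the main results, and Sec.~\ref{sec:end} lists what remains open.

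\section{Adversary with growing memory}\label{sec:grow}
\begin{theorem}\label{thm:grow}
Let $\frac14<p<\frac12$. If $w\to\infty$, then $C_s(p,w)=0$. If $w/\log n\to\infty$, then $C_{\rm strict}(p,w)\le\Gamma(4p-1,p)<1-\h(p)$.
\end{theorem}

Our converses use two standard arguments: symmetrization \cite{A,CN} and counting outputs. Choosing between them according to the geometry of the code is the method of \cite{M}.

\begin{lemma}\label{lem:two}
Let $\cC$ have rate at least $R$, and let $y$ be the received word.
\begin{enumerate}
\item Let $x'$ be another random codeword. Suppose the law of $(x,x',y)$ dominates a measure of mass $\alpha$ that is invariant under exchanging $x$ and $x'$. Then the error probability is at least $\frac12(\alpha-\Pr(x=x'))$.
\item Let $|Y|\le2^{(R+\h(p)-\gamma)n}$ with $\gamma>0$ fixed. Suppose that, for each of at least half of the codewords, the output of BSC($p$) lies in $Y$ with probability $1-o(1)$, uniformly. Then the error probability on BSC($p$) is at least $\frac12-o(1)$.
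\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) Under the invariant measure the decoder misses $x$ as often as it misses $x'$, and it misses at least one of them when $x\ne x'$.

2) With probability $1-o(1)$ the noise has weight within $n^{2/3}$ of $pn$. Each such noise pattern has probability $2^{-n\h(p)+o(n)}$. So the probability of such noise, an output in $Y$ and correct decoding is at most $|Y|2^{-n\h(p)+o(n)}/|\cC|=o(1)$.
\end{IEEEproof}

\medskip
To \emph{push} towards a word $x'$ at time $t$ means to output $x_t$ or $x'_t$ according to a fair coin.

\medskip
\begin{IEEEproof}[Proof of Thm.~\ref{thm:grow}]
Put $\ell=\min(w-1,\lfloor\sqrt n\rfloor)$, and consider codes of rate at least $R>0$.

\emph{Strongly-limited case.} The adversary draws $x'$ uniformly from $\cC$ and marks each position independently with probability $\ell/n$. It pushes towards $x'$ until it has seen $\lceil2p\ell\rceil$ marked positions with $x_t\ne x'_t$, and makes no errors afterwards. This takes at most $\ell+1$ states. Since $\ell\to\infty$, for every $\eta>0$ it pushes at no more than $(2p+\eta)n$ disagreements with probability $1-o(1)$. Hence it is strongly-$p$-limited.

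Plotkin's inequality $\avg\dist(x,x')\le n/2$ and Markov's inequality give $\dist(x,x')\le(p+\frac14)n$ with probability at least $\frac{4p-1}{4p+1}$. As $p+\frac14<2p$, on such pairs the counter never fills, with probability $1-o(1)$. On that event the attack is symmetric in $x$ and $x'$. By Lemma~\ref{lem:two} the error probability is at least $\frac{4p-1}{2(4p+1)}-o(1)$.

\emph{Strictly-limited case.} Fix $0<\eta<(4p-1)/8$. Cut $[n]$ into $\lceil n/\ell\rceil$ windows of length at most $\ell$, and draw $n^2$ independent reference codewords. Let $b_j(x')$ be the largest distance in window $j$ between $x'$ and a reference word. By exchangeability, a further random codeword $x$ exceeds this distance with probability at most $n^{-2}$. We may therefore fix the references so that, for independent uniform $x,x'$, no $b_j(x')$ is exceeded with probability at least $1-1/n$. Let
\[
G=\Big\{x'\in\cC:\sum_jb_j(x')\le(2p-4\eta)n\Big\}.
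\]

Suppose $|G|\ge|\cC|/2$. The adversary pushes towards a uniform $x'\in G$, but makes at most $b_j(x')/2+\eta\ell$ errors in window $j$. This takes at most $\ell+1$ states, and it makes at most $pn$ errors on every input. By Hoeffding's inequality the caps affect the output with probability at most $2/n+ne^{-2\eta^2\ell}=o(1)$. Without the caps the attack is symmetric on the event $x\in G$. So the error probability is at least $\frac14-o(1)$.

Suppose $|G|<|\cC|/2$. Consider the $n^{2\lceil n/\ell\rceil}=2^{o(n)}$ words $v$ that agree in each window with the negative of some reference word. Every codeword $x\notin G$ has $\ip xv>\beta n$ for one of them, where $\beta=4p-1-8\eta$. After BSC($p'$) with $p'=p-\eta$, we have $\ip yv\ge(\beta(1-2p')-o(1))n$ with probability $1-o(1)$. At most $2^{ng(\beta(1-2p'))+o(n)}$ words $y$ satisfy this for some $v$. By Lemma~\ref{lem:two} the error probability is at least $\frac12-o(1)$ if $R>\Gamma(\beta,p')$. Now let $\eta\to0$.
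\end{IEEEproof}

\section{Local budgets and false candidates}\label{sec:tools}
Our decoder forms a list of candidates and compares them in pairs. Suppose two candidates disagree throughout some window. If the adversary could corrupt only a fraction $p<\frac12$ of that window, the received word would be closer there to the true candidate. Window constraints are known to help in resolving lists when they are imposed on an oblivious adversary \cite{DJLSZ}. Here none is imposed, and a machine may overspend in a window and repay later. We show that, with $w$ states, it can do so to a significant extent at only a few scales.

\subsection{A global budget is local at most scales}
Fix $q\ge2$, $0<\eta<\frac14$ and $w$. Define
\[
r=\lceil w/\eta\rceil,\qquad k_1=1,\qquad \Lambda_i=k_iq^{k_i}/\eta,\qquad k_{i+1}=\lceil2\Lambda_i/\eta\rceil .
\]
For $\chi\in\{0,1\}^N$ and an interval $I\subseteq[N]$, let $\chi_I=\prod_{j\in I}\chi_j$. Define the weights
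\begin{equation}\label{eq:phi}
\phi_j=\phi_j(\chi)=\frac1{rN}\sum_{i=1}^r\frac{q^{k_i}}{k_i}\sum_{I\ni j,\ |I|=k_i}\chi_I .
\end{equation}
They are nonnegative, and $\phi_j=0$ whenever $\chi_j=0$.

\begin{lemma}\label{lem:local}
Let $N\ge k_r/\eta$ and $0\le a\le1$. Let $\chi_j\in\{0,1\}$, $c_j\in[0,1]$ and $V_j\in[0,aN]$ be adapted to a filtration $(\cF_j)_{j=0}^N$. Assume that, for $1\le j\le N$,
\begin{enumerate}
\item $\Pr(\chi_j=1\mid\cF_{j-1})=1/q$;
\item $V_j$ lies in a nonrandom set $\cV_j$ of at most $w$ numbers;
\item $c_j\le V_{j-1}-V_j$.
\end{enumerate}
Then, except with probability $\delta_N=2rk_r\exp\big(-\eta^2N/(2k_rq^{2k_r})\big)$,
\begin{equation}\label{eq:local}
\sum_j\phi_j\ge1-2\eta\qquad\text{and}\qquad\sum_j\phi_jc_j\le a+4\eta .
\end{equation}
\end{lemma}

In the applications, $c_j$ is the cost paid at step $j$ and $V_j$ is the most that the machine can still pay from its current state. Labelling states by extremal counts also appears in lower bounds for deterministic approximate counting \cite{ABJ,W}.

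\medskip
\begin{IEEEproof}
Call a time $t$ \emph{$i$-bad} if two elements of $\cV_t$ differ by an amount in $(\eta k_i,\Lambda_i]$. For fixed $t$, join one such pair by an edge for each bad $i$. Since $\eta k_i\ge2\Lambda_{i-1}\ge\sum_{i'<i}\Lambda_{i'}$, the longest edge of any cycle would be longer than the others together. So the graph is a forest, and $t$ is $i$-bad for at most $w-1$ values of $i$. If $N_i$ is the number of $i$-bad times, then
\begin{equation}\label{eq:bad}
\frac1r\sum_iN_i\le\eta N .
\end{equation}

Fix $i$ and write $k=k_i$. For $I=(t-k,t]$ with $k\le t\le N$, put $c_I=\sum_{j\in I}c_j$ and $D_I=V_{t-k}-V_t$. Then $c_I\le D_I$. As $V$ is nonincreasing, $\sum_ID_I\le kaN$. Let
\[
m_I=\min\{V_{t-k}-v:\ v\in\cV_t,\ v\le V_{t-k}\},
\]
so that $0\le m_I\le D_I$. Define the \emph{local budget} $b_I$ to be $k$ if $t$ is $i$-bad, and $\min(k,m_I+\eta k)$ otherwise. It is $\cF_{t-k}$-measurable, so it is determined before the window is read. Moreover,
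\begin{equation}\label{eq:b}
\sum_Ib_I/k\le aN+\eta N+N_i .
\end{equation}

Suppose $c_I>b_I$. Then $t$ is not $i$-bad and $D_I-m_I>\eta k$. But $D_I-m_I$ is a difference of two elements of $\cV_t$, so it exceeds $\Lambda_i$. This gives $q^kc_I\le kq^k\le\eta D_I$. Hence in all cases
\begin{equation}\label{eq:path}
q^k\chi_Ic_I\le q^k\chi_Ib_I+\eta D_I .
\end{equation}

Within each residue class of $t$ modulo $k$ the windows are disjoint. The variables $(q^k\chi_I-1)b_I/k$ in one class form a martingale difference sequence with at most $N/k$ terms, each bounded by $q^k$ in absolute value. The same is true of the variables $1-q^k\chi_I$. By Azuma's inequality, each of these sums exceeds $\eta N/k$ with probability at most $\exp(-\eta^2N/(2kq^{2k}))$. So, except with probability $\delta_N$, none does, for any $i$ and any class. In that case
\[
\sum_Iq^k\chi_I\ge N-k-\eta N\ge(1-2\eta)N,
\]
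and \eqref{eq:b} and \eqref{eq:path} give
\[
\sum_Iq^k\chi_Ic_I/k\le\sum_Ib_I/k+\eta N+\eta aN\le(a+3\eta)N+N_i .
\]
Divide by $N$, average over $i$, and use \eqref{eq:bad}.
\end{IEEEproof}

\subsection{From one false candidate to a code}
Lemma~\ref{lem:local} will defeat any false candidate that is fixed in advance. The false candidates on a list, however, may depend on the transmitted word. The next lemma deals with this. In it we allow machines to have up to three output symbols, so as to cover erasures.

A \emph{labelled word} $\sx$ is a word $x\in\{\pm1\}^n$ with a label from a finite set. Only $x$ is transmitted. Fix constants $R,\gamma>0$ and $B$, and cut $[n]$ into $B$ consecutive \emph{segments}. Let $\mu$ be a law on labelled words under which the segments of $x$ are independent. For every output $y$, suppose we are given sets $\cL(y)$ and $\cL^+(y)$ of labelled words such that
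\begin{align}
&\cL(y)\subseteq\cL^+(y')\quad\text{whenever $y$ and $y'$ agree outside one segment},\label{eq:L1}\\
&\mu(\cL^+(y))\le2^{-(R+\gamma)n}.\label{eq:L2}
\end{align}
Suppose we are also given an asymmetric relation ``$\sx$ \emph{beats} $\sx'$'', which depends on $y$.

Draw $\sx_1,\dots,\sx_M$ independently from $\mu$, with $M=\lfloor2^{Rn}\rfloor$. The decoder outputs $i$ if $\sx_i\in\cL(y)$ and $\sx_i$ beats every $\sx_j\in\cL(y)$ with $j\ne i$. There is at most one such $i$.

For $1/n\le\epsilon\le1$ and $w\le n$, put
\[
L=\lceil6/\gamma\rceil,\qquad m=\lceil LB^2/\epsilon^2\rceil,\qquad H=w^BLm^2 .
\]
Call a $w$-state machine $A$ \emph{safe} if, for $\sx\sim\mu$ and $y=A(x)$,
\begin{align}
&\Pr(\sx\notin\cL(y))\le\epsilon,\label{eq:S1}\\
&\Pr(\sx'\in\cL(y)\text{ and $\sx$ does not beat $\sx'$})\le\epsilon/H\quad\text{for every fixed }\sx'.\label{eq:S2}
\end{align}

\begin{lemma}\label{lem:code}
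With probability $1-o(1)$ over $\sx_1,\dots,\sx_M$, every safe machine causes a decoding error for at most $8\epsilon M$ of the indices.
\end{lemma}

The proof confines the false candidates to a small set determined by the machine, in the spirit of the small-set non-malleability of \cite{SS22}. Its last step is the sequential exposure of codewords used in \cite{CN}.

\medskip
\begin{IEEEproof}
\emph{Step 1.} Given outputs $y^1,\dots,y^s$ and $a\in[s]^B$, let the \emph{hybrid} $y^a$ agree with $y^{a_b}$ on segment $b$, for each $b$. Call a family of labelled words \emph{sparse} if, for $s\in\{1,m\}$ and all $y^1,\dots,y^s$, at most $Ls$ of its members lie in $\bigcup_a\cL^+(y^a)$. Subfamilies of a sparse family are sparse. Since $m$ is at most polynomial in $n$, \eqref{eq:L2} shows that our random family fails to be sparse with probability at most
\[
\sum_{s\in\{1,m\}}3^{sn}\big(s^B2^{-\gamma n}\big)^{Ls}=o(1).
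\]

\emph{Step 2.} Fix a sparse family and a machine $A$, and let $\sx\sim\mu$ be a fresh sample. We claim that there is a set of at most $H$ members of the family such that, with probability at least $1-\epsilon$, no other member lies in $\cL(A(x))$.

Condition on the states of $A$ at the boundaries between segments. This is an intersection of conditions on single segments. So under the conditional law $\nu$ of $y=A(x)$, the segments are independent. Call a member \emph{heavy} if it lies in $\cL^+(y)$ with $\nu$-probability at least $m^{-2}$, and \emph{light} otherwise. By sparseness at most $Lm^2$ members are heavy. Let $\iota(y)$ be the first light member in $\cL(y)$, if there is one, and let $\alpha$ be the $\nu$-probability that there is.

Draw $y^1,\dots,y^m$ from $\nu$ and $a,a'$ uniformly from $[m]^B$, all independently. Each hybrid has law $\nu$. On the hybrids, $\iota$ takes at most $Lm$ values. By the Cauchy--Schwarz inequality,
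\[
\Pr\big(\iota(y^a)\text{ and }\iota(y^{a'})\text{ exist and are equal}\big)\ge\frac{\alpha^2}{Lm}.
\]
We now bound the same probability from above. The vectors $a$ and $a'$ agree in two or more coordinates with probability at most $\binom B2m^{-2}$. Otherwise, resampling at most one segment of $y^{a'}$ gives a word $y''\sim\nu$ independent of $y^a$. By \eqref{eq:L1}, the event then implies $\iota(y^a)\in\cL^+(y'')$, which has probability at most $m^{-2}$ because $\iota(y^a)$ is light. Thus $\alpha^2/(Lm)\le B^2/m^2$, and so $\alpha\le\epsilon$. Collecting the heavy members of the at most $w^B$ conditional laws proves the claim.

\emph{Step 3.} Fix a safe machine $A$ and put $y_i=A(x_i)$. Let $Z_i$ indicate that $(\sx_j)_{j<i}$ is sparse, and that either $\sx_i\notin\cL(y_i)$ or $\sx_i$ fails to beat some $\sx_j\in\cL(y_i)$ with $j<i$. By Step~2, \eqref{eq:S1} and \eqref{eq:S2},
\[
\avg[Z_i\mid\sx_1,\dots,\sx_{i-1}]\le3\epsilon .
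\]
Azuma's inequality gives $\sum_iZ_i\le4\epsilon M$, except with probability $e^{-\epsilon^2M/2}$. The same holds with the order of the indices reversed. These probabilities are doubly exponentially small, and there are at most $(3w)^{2wn}$ machines, so both bounds hold for all safe machines at once. When the whole family is sparse, every decoding error is counted in one of the two sums.
\end{IEEEproof}

\section{Strictly-limited adversary}\label{sec:strict}
\begin{theorem}\label{thm:strict}
Let $0<p<\frac12$, and let $w\le\frac{1-2p}{48}\log^*n$ for all large $n$. In particular, $w$ may be any constant. Then
\[
C_{\rm strict}(p,w)=1-\h(p),
\]
and every smaller rate is achievable with error probability $O(1/n)$.
\end{theorem}

\subsection{The decoder}
Fix $0<R<1-\h(p)$. Let $\mu$ be uniform on $\{\pm1\}^n$, with no labels, and take segments of length at most $\lceil n/B\rceil$. Let $\cL(y)$ and $\cL^+(y)$ be the Hamming balls about $y$ of radii $pn$ and $pn+\lceil n/B\rceil$. For large $B$, small $\gamma$ and large $n$, both \eqref{eq:L1} and \eqref{eq:L2} hold.

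To compare $x$ with $x'$, let $\chi_t$ indicate $x_t\ne x'_t$. Form the weights \eqref{eq:phi} with $N=n$, $q=2$ and $\eta=(1-2p)/12$. Say that $x$ beats $x'$ if
\[
\sum_{t:\,y_t\ne x_t}\phi_t<\sum_{t:\,y_t\ne x'_t}\phi_t .
\]
The weights do not change when $x$ and $x'$ are exchanged, so this relation is asymmetric.

\subsection{Proof of Thm.~\ref{thm:strict}}
\begin{IEEEproof}
Let $A$ make at most $pn$ errors on every input. Fix $x'$ and let $x$ be uniform. Let $c_t$ indicate $y_t\ne x_t$. Let $V_t$ be the largest number of errors that $A$ can make after time $t$, over all continuations of the input from its current state. Then $V_t$ takes at most $w$ values, $0\le V_t\le pn$, and $c_t+V_t\le V_{t-1}$. So Lemma~\ref{lem:local} applies with $a=p$.

Wherever $\phi_t>0$, the symbol $y_t$ differs from exactly one of $x_t$ and $x'_t$. Hence \eqref{eq:local} gives
\[
\sum_{t:\,y_t\ne x'_t}\phi_t-\sum_{t:\,y_t\ne x_t}\phi_t=\sum_t\phi_t-2\sum_t\phi_tc_t\ge1-2p-10\eta>0 .
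\]
Thus $x$ beats $x'$, except with probability $\delta_n$.

The number $k_i$ is at most a tower of twos of height $2i+O_\eta(1)$, and $r\le\frac14\log^*n+1$. For large $n$ this gives $k_r\le\log\log n$ and $\delta_n\le e^{-\sqrt n}$. Take $\epsilon=1/n$. Then $H$ is polynomial in $n$, so \eqref{eq:S2} holds. Also $x\in\cL(y)$ always. Therefore $A$ is safe, and Lemma~\ref{lem:code} gives error probability at most $8/n$ against all such machines at once. The expected fraction of repeated codewords is at most $M2^{-n}$, and deleting them leaves the error probability $O(1/n)$.
\end{IEEEproof}

\medskip
The theorem also holds in the setting of \cite{GS,SS21}, where the encoder has private randomness and the adversary chooses the message. Partition the code at random into groups of $n^4$ words, discarding the remainder, and encode each message by a uniform word of its group. By Hoeffding's inequality for sampling without replacement, the error of a given machine on a given group exceeds its average by $1/n$ with probability at most $e^{-2n^2}$. There are at most $2^n(2w)^{2wn}$ such pairs, so some partition works for all of them.

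\subsection{Erasure channel}
Consider machines that erase symbols instead of flipping them, and erase at most $pn$ symbols of every input. For $0<p<1$ and $w\le\frac{1-p}{28}\log^*n$, the capacity is $1-p$.

The converse follows from random erasures. For achievability take $\mu$ uniform. Let $\cL(y)$ be the set of words consistent with $y$ if $y$ has at most $pn$ erasures, and the empty set otherwise. Let $\cL^+(y)$ be the smallest set satisfying \eqref{eq:L1}. It has at most $B2^{pn+\lceil n/B\rceil}$ elements, which gives \eqref{eq:L2} for any $R<1-p$. Let no word beat any other.

Now let $c_t$ indicate an erasure, let $V_t$ be the largest possible number of future erasures, and take $\eta=(1-p)/7$. If $x'\in\cL(y)$, then every disagreement between $x$ and $x'$ was erased, so $\sum_t\phi_tc_t=\sum_t\phi_t$. This contradicts \eqref{eq:local}, and so has probability at most $\delta_n\le e^{-\sqrt n}$. Lemma~\ref{lem:code} applies as before.

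\section{Strongly-limited adversary}\label{sec:strong}
A strongly-limited adversary may overspend on inputs that are unlikely to be sent. This lowers the capacity, and we find by exactly how much.

\begin{theorem}\label{thm:strong}
For every constant $w\ge3$,
\[
C_s(p,w)=\begin{cases}
1-\h(p),&0<p\le\frac14,\\[2pt]
\h\Big(\dfrac{1-(1-2p)\sqrt{4p-1}}2\Big)-\h(p),&\frac14<p<\frac12 .
\end{cases}
\]
For $w=1,2$ the right-hand side is a lower bound on $C_s(p,w)$.
\end{theorem}

The second expression is $\Gamma(\sqrt{4p-1},p)$. We begin with the upper bound, for which we may assume $p>\frac14$.

\subsection{The adversary strategy}
Let $N=\lfloor\sqrt n\rfloor$. Cut $[n]$ into $N$ windows of length $N$ and a final window of length at most $2N$. A subscript $j$ on an inner product or a norm restricts it to window $j$. Given a partition of the windows into \emph{cells}, let $P$ be the orthogonal projection of $\mathbb R^n$ that averages over each cell, and put
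\[
\Delta_j(x,x')=\big|\ip{x-Px}{x'-Px'}_j\big| .
\]
The next lemma is an energy-increment argument of the kind used for weak regularity \cite{FK}.

\begin{lemma}\label{lem:cells}
For every code there is a partition into at most $2n^{3/4}$ cells such that $\avg\sum_j\Delta_j(x,x')=O(n/\sqrt{\log n})$ for independent uniform codewords $x,x'$.
\end{lemma}
\begin{IEEEproof}
Let $K=\lfloor\frac14\log n\rfloor$, and draw independent uniform codewords $z^1,\dots,z^K$. For $0\le k\le K$, put two positions of a window in the same cell if each of $z^1,\dots,z^k$ takes equal values at them. Let $P_k$ be the resulting projection. The partitions are nested, and $P_{k+1}z^{k+1}=z^{k+1}$. Therefore
\[
\sum_j\big|\ip{x-P_kx}{z^{k+1}-P_kz^{k+1}}_j\big|
=\sum_j\big|\ip{(P_{k+1}-P_k)x}{z^{k+1}}_j\big|
\le\sqrt n\,\|(P_{k+1}-P_k)x\| .
\]
Since $\sum_{k<K}\|(P_{k+1}-P_k)x\|^2\le n$, the average of the right-hand side over $k<K$ is at most $n/\sqrt K$. The word $z^{k+1}$ is independent of $x$ and $P_k$, so it can play the role of $x'$. Some choice of $k$ and $z^1,\dots,z^k$ thus gives the bound. There are at most $(N+1)2^K\le2n^{3/4}$ cells.
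\end{IEEEproof}

\medskip
Fix this partition and let
\[
G=\{x\in\cC:\ \|Px\|^2\le(4p-1)n\}.
\]
The adversary acts as follows.
\begin{enumerate}
\item If $|G|<|\cC|/2$, it simulates BSC($p$).
\item If $|G|\ge|\cC|/2$, it draws $x'$ uniformly from $G$. Independently for each window $j\le N$, it draws a uniform position $s_j$ in the window and a uniform position $t_j$ in the cell of $s_j$. A word \emph{passes} in window $j$ if its symbols at $s_j$ and $t_j$ are equal.

In each window one of $x,x'$ is the \emph{leader}, and the adversary outputs the leader's symbols. A fair coin picks the first leader. The lead changes at the end of window $j$ exactly when the word that is not leading passes in that window.
\end{enumerate}
The rule for changing the lead resembles the Bernoulli race of \cite{DHKN}. Its purpose is to make the cost depend, up to small errors, only on a bound determined by $x'$.

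Three states $*,+1,-1$ suffice. In state $*$ the leader is $x$, and whether $x'$ passes is known in advance. A window led by $x'$ begins in state $+1$. The machine multiplies the state by $x_{s_j}$ at time $s_j$ and by $x_{t_j}$ at time $t_j$, so the state ends at $+1$ exactly when $x$ passes. The last transition of each window then moves to $*$ or $+1$, according to the next leader.

\subsection{Proof of Thm.~\ref{thm:strong}: upper bound}
\begin{IEEEproof}
Consider codes of rate at least $R>\Gamma(\sqrt{4p-1},p)$. We show that the strategy is strongly-$p$-limited and causes error probability at least $\frac14-o(1)$.

\emph{Case 1.} The BSC is strongly-$p$-limited. Its output is $y=(1-2p)x+\zeta$, where, given $x$, the coordinates of $\zeta$ are independent and centered with variance at most $1$. So $\avg\|P\zeta\|^2\le\operatorname{tr}P\le2n^{3/4}$. Put $\sigma=(1-2p)\sqrt{4p-1}$. For $x\notin G$, with probability $1-o(1)$ the output lies in
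\[
Y=\{y:\ \|Py\|\ge\sigma\sqrt n-n^{2/5}\}.
\]
There are $2^{o(n)}$ possible values of $Py$. At most $2^{\sum_S|S|g(\bar y_S)}$ words have prescribed means $\bar y_S$ on the cells $S$. By \eqref{eq:g}, the function $v\mapsto g(\sqrt v)$ is concave and decreasing, so this exponent is at most $ng(\|Py\|/\sqrt n)$. Hence $|Y|\le2^{ng(\sigma)+o(n)}$, and Lemma~\ref{lem:two} gives error probability at least $\frac12-o(1)$.

\emph{Case 2.} On the event $x\in G$, which has probability at least $\frac12$, the law of $(x,x',y)$ is symmetric in $x$ and $x'$. Lemma~\ref{lem:two} gives error probability at least $\frac14-o(1)$. It remains to check the budget.

A word $z$ passes in window $j\le N$ with probability $\pi_j(z)=\frac12(1+\|Pz\|_j^2/N)$. We have
\[
\ip x{x'}_j\ge\ip{Px}{Px'}_j-\Delta_j\ge-\tfrac12\big(\|Px\|_j^2+\|Px'\|_j^2\big)-\Delta_j .
\]
So the distance between $x$ and $x'$ in this window, which is $\frac12(N-\ip x{x'}_j)$, is at most
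\begin{equation}\label{eq:window}
\frac N2\big(\pi_j(x)+\pi_j(x')\big)+\frac{\Delta_j}2 .
\end{equation}
Let $F\subseteq[N]$ be the set of windows led by $x'$, and put
\[
Z=\sum_{j\in F}\pi_j(x)-\sum_{j\in[N]\setminus F}\pi_j(x').
\]
Replace each probability in $Z$ by the indicator of the corresponding pass. The result is the number of times the lead goes to $x$ minus the number of times it goes to $x'$, which lies in $\{-1,0,1\}$. The leader of window $j$ is determined by the earlier windows. So, given $x$ and $x'$, the replacement changes $Z$ by a sum of $N$ martingale differences bounded by $1$. Thus $\avg|Z|\le1+\sqrt N$.

Errors occur only in the windows of $F$ and in the final window. Summing \eqref{eq:window} over $F$ gives
\[
\dist(x,y)\le\frac N2\sum_{j=1}^N\pi_j(x')+\frac N2|Z|+\frac12\sum_j\Delta_j+2N .
\]
The first term is at most $\frac14(n+\|Px'\|^2)\le pn$, because $x'\in G$. The other terms are nonnegative and have expectation $o(n)$. Here we use Lemma~\ref{lem:cells}, whose bound at most doubles when $x'$ is restricted to $G$. By Markov's inequality the adversary is strongly-$p$-limited.
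\end{IEEEproof}

\subsection{The code}
For the lower bound fix any $w\ge1$ and $0<p<\frac12$. Take $0<\beta<1$ with $\beta^2>4p-1$, and $0<R<\Gamma(\beta,p)$. By continuity of $\Gamma$, it suffices to show that every such $R$ is achievable.

A codeword will consist of a constant number of long blocks, each biased towards its own periodic pattern. Every sequence of patterns then has constant probability, so the adversary must respect its budget on all of them. This restores the setting of Lemma~\ref{lem:local}. The period is long enough that $w$ states cannot exploit the bias.

\emph{Codewords.} Let $N$ and $\ell$ now denote constants, chosen below, and let $N\ell$ divide $n$. Cut $[n]$ into $N$ equal \emph{blocks}. Draw independent uniform patterns $u^1,\dots,u^N\in\{\pm1\}^\ell$. Let $u\in\{\pm1\}^n$ repeat $u^j$ throughout block $j$. Put $x_t=u_t\xi_t$, where the $\xi_t$ are independent signs of mean $\beta$. Let $\mu$ be the law of $\sx=(x,u)$. Call $\sx$ \emph{regular} if the average of $x_tu_t$ over each block is at least $\beta-\eta$.

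\emph{Candidates.} For $\kappa=1,2$, let $\cL_\kappa(y)$ be the set of regular $(x,u)$ with
\[
\ip xy\ge(1-2p-2\kappa\eta)n,\qquad|\ip uy-\beta\ip xy|\le\kappa\eta n .
\]
Take $\cL=\cL_1$, $\cL^+=\cL_2$ and $B=\lceil4/\eta\rceil$. We will choose $N$ divisible by $B$, and each segment will consist of $N/B$ blocks. Changing one segment of $y$ changes each inner product by at most $\eta n/2$, so \eqref{eq:L1} holds.

To check \eqref{eq:L2}, fix $u$, $y$ and $\rho$. Send $x\sim\mu(\cdot\mid u)$ through BSC($\frac{1-\rho}2$). Each $x$ with $\ip xy=\rho n$ is turned into $y$ with probability $2^{-ng(\rho)}$. The composite channel from $u$ is again a BSC, and any BSC turns $u$ into $y$ with probability at most $2^{-ng(\ip uy/n)}$. Hence
\[
\mu\big(\ip xy=\rho n\mid u\big)\le2^{-n[g(\ip uy/n)-g(\rho)]}.
\]
It follows that $\mu(\cL^+(y))\le(n+1)2^{-nE_\eta}$, where $E_\eta$ is the minimum of $g(\sigma)-g(\rho)$ over $\rho,\sigma\in[-1,1]$ with $\rho\ge1-2p-4\eta$ and $|\sigma-\beta\rho|\le2\eta$. By \eqref{eq:g}, $g(\beta\rho)-g(\rho)$ increases with $\rho\in[0,1]$. So $E_\eta\to\Gamma(\beta,p)$ as $\eta\to0$.

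\emph{Comparison.} Let $d_j$ denote relative Hamming distance in block $j$. To compare $\sx=(x,u)$ with $\sx'=(x',u')$, let $\chi_j$ indicate that $u=-u'$ on block $j$. Form the weights \eqref{eq:phi} with $q=2^\ell$. Say that $\sx$ beats $\sx'$ if
\[
\sum_j\phi_jd_j(y,x)<\sum_j\phi_jd_j(y,x').
\]

\emph{Constants.} Given $0<\epsilon<1$, we choose in order:
\begin{enumerate}
\item $\eta,\gamma>0$ with $E_\eta>R+\gamma$ and $15\eta<\frac{1+\beta^2}2-2p$. This gives \eqref{eq:L2} for large $n$, and fixes $B$ and $H$.
\item $\ell\ge4w/(\eta\epsilon)^2$. This fixes $q$ and the scales $k_i$.
\item $N\ge k_r/\eta$, divisible by $B$, with $\delta_N\le\epsilon/(3H)$.
\item $\tau>0$ with $Nw(1+1/\eta)\tau\le\epsilon/(3H)$.
\end{enumerate}
Put $\theta=(\tau/q)^N$, so that $\theta\le\epsilon/3$. None of these numbers depends on $n$. Call a machine $A$ \emph{tame} if
\[
\mu\big(\dist(x,A(x))>(p+\eta)n\big)<\theta .
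\]

\subsection{Proof of Thm.~\ref{thm:strong}: lower bound}
\begin{lemma}\label{lem:tame}
For all large $n$, every tame machine is safe.
\end{lemma}
\begin{IEEEproof}
We first check \eqref{eq:S1}. The word $\sx$ is regular with probability $1-o(1)$. By tameness, $\ip xy\ge(1-2p-2\eta)n$ except with probability $\epsilon/3$. For the last condition, write
\[
\ip uy-\beta\ip xy=\sum_tx_ty_t(\xi_t-\beta).
\]
Consider one period, that is, the $\ell$ positions carrying one copy of a pattern. The pattern is uniform, so the restrictions of $x$ and $\xi$ to this period are independent. For each fixed state $s$, let $T_s$ be the contribution that the period would make to the sum if the machine entered it in state $s$. The outputs are then functions of the restriction of $x$, and so $\avg T_s^2\le\ell$. The actual contribution is at most $\max_s|T_s|$ in absolute value, which has expectation at most $\sqrt{w\ell}$. Adding over the $n/\ell$ periods and using Markov's inequality, we get
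\[
\Pr\big(|\ip uy-\beta\ip xy|>\eta n\big)\le\frac{\sqrt{w/\ell}}\eta\le\frac\epsilon2 .
\]
This proves \eqref{eq:S1}.

For \eqref{eq:S2} fix $\sx'$. We may assume it is regular, since otherwise it is never in $\cL(y)$. Let $c_j$ be $d_j(y,x)$ rounded down to a multiple of $\eta$. The \emph{outcome} of block $j$ is the pair consisting of $c_j$ and the state at the end of the block. It has at most $w(1+1/\eta)$ possible values. Given $j$, the entering state and the pattern $u^j$, call an outcome \emph{admissible} if its conditional probability is at least $\tau$. By the choice of $\tau$, there is always at least one.

Every sequence of patterns and admissible outcomes, from the initial state to the end, has probability at least $(\tau/q)^N=\theta$. By tameness, every such sequence satisfies
\begin{equation}\label{eq:hard}
\sum_jc_j\le(p+\eta)N .
\end{equation}

Consider the modified process that, in each block, draws a uniform pattern and then draws the outcome conditioned on being admissible. It can be coupled to agree with the true process of patterns and outcomes, except with probability $Nw(1+1/\eta)\tau\le\epsilon/(3H)$. In the modified process, let $V_j$ be the maximum of $\sum_{i>j}c_i$ over all patterns and admissible outcomes that continue from the current state. Then $V_j$ takes at most $w$ values and $c_j+V_j\le V_{j-1}$. By \eqref{eq:hard}, $V_j\le(p+\eta)N$. Also $\chi_j=1$ with probability $1/q$ given the past. So Lemma~\ref{lem:local} applies with $a=p+\eta$. In the true process, \eqref{eq:local} therefore fails with probability at most $2\epsilon/(3H)$.

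In a block with $\chi_j=1$, the symbols $x_t$ are independent with means $-\beta u'_t$. Since $\sx'$ is regular, the mean of $d_j(x,x')$ is at least $\frac12(1+\beta(\beta-\eta))$. By Hoeffding's inequality, $d_j(x,x')\ge\frac{1+\beta^2}2-\eta$ in all such blocks, except with a probability that is below $\epsilon/(3H)$ for large $n$, uniformly in $\sx'$. When this and \eqref{eq:local} both hold, the triangle inequality gives
\begin{align*}
\sum_j\phi_j\big[d_j(y,x')-d_j(y,x)\big]
&\ge\sum_j\phi_j\big[d_j(x,x')-2c_j-2\eta\big]\\
&\ge\Big(\frac{1+\beta^2}2-3\eta\Big)(1-2\eta)-2(p+5\eta)\\
&\ge\frac{1+\beta^2}2-2p-15\eta>0 .
\end{align*}
So $\sx$ beats $\sx'$, which proves \eqref{eq:S2}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of the lower bound]
Draw $M=\lfloor2^{Rn}\rfloor$ labelled words from $\mu$. With probability $1-o(1)$ the following three statements hold.

First, every tame machine causes error probability at most $8\epsilon$. This follows from Lemmas~\ref{lem:code} and \ref{lem:tame}.

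Second, every machine that is not tame makes more than $(p+\eta)n$ errors on at least $\theta M/2$ of the words. This follows from Hoeffding's inequality and a union bound over the $(2w)^{2wn}$ machines.

Third, only $o(M)$ of the words $x_i$ are repeated. To see this, pick $R'$ with $R<R'<g(\beta)$, which is possible because $\Gamma(\beta,p)\le g(\beta)$. At most $2^{R'n}$ words $x$ have probability above $2^{-R'n}$. Given $u$, the word $x$ is an i.i.d.\ sequence of entropy $g(\beta)$ per symbol, up to fixed signs. So this set of words has probability $o(1)$. Any other word is drawn a second time with probability at most $M2^{-R'n}=o(1)$.

Fix a sample with these properties and delete the repeated words. This changes each of the above fractions by $o(1)$. Since $\theta$ is a positive constant, the second property forces a strongly-$p$-limited adversary to use a tame machine with probability $1-o(1)$. By the first property, the error probability is at most $8\epsilon+o(1)$. As $\epsilon$ was arbitrary, $R$ is achievable.
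\end{IEEEproof}

\section{The remaining range of memory}\label{sec:end}
Let $\frac14<p<\frac12$. For strongly-limited adversaries, Thms.~\ref{thm:grow} and \ref{thm:strong} place the Plotkin barrier exactly at the passage from bounded to unbounded memory. Our three-state attack uses one state for the lead of $x$ and two for a parity. We do not know whether two states can do as well.

For strictly-limited adversaries, the Shannon capacity is lost somewhere between order $\log^*n$ states and slightly more than $\log n$ states. The iterated logarithm enters because two random words disagree on a whole window of length $k$ only with probability $2^{-k}$, which forces consecutive scales in Lemma~\ref{lem:local} to be exponentially far apart. We have not located this transition. Nor do we know whether $n^{o(1)}$ states can bring the capacity in this model down to zero.

\end{document}
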